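# A leave-one-out proof of the limit theorems for mid-quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give self-contained proofs of strong consistency and asymptotic normality for the mid-quantile regression estimator of Geraci and Farcomeni. Both come from deleting one observation and bounding the total kernel weight that it carried. The normality theorem needs a correction: centred at the model coefficient, it is false even for a binary response and a standard bandwidth. Under mild regularity of the kernel and the link, we prove it with the original standardization when the centre is the minimizer of the expected objective function. We also give a necessary and sufficient condition for the original centre to be valid.

## 1. Introduction

Mid-quantiles (Parzen, 2004) interpolate between the values of a discrete variable. Their sample versions have normal limits in situations where ordinary sample quantiles do not (Ma, Genton and Parzen, 2011). Geraci and Farcomeni (2022), henceforth GF, brought them into regression. They estimate the conditional mid-distribution function with the kernel method of Li and Racine (2008), and then fit coefficients by a minimum-distance criterion of the kind used by De Backer, El Ghouch and Van Keilegom (2020). Their main theoretical claim, made in their Theorems 1 and 2, is that this estimator is strongly consistent and asymptotically normal.

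The argument of GF is the only one we know for this estimator. It imports pointwise limit theorems for the kernel step and combines them through asymptotic independence at distinct design points. However, neighbouring design points share observations, and the mean of the score is left uncontrolled. The usual rigorous route for two-step estimators (Newey and McFadden, 1994; Chen, Linton and Van Keilegom, 2003) goes through convergence rates for the first step, a linearization, and stochastic equicontinuity or projection of V-statistics.

Here we replace these steps by computing what happens when one observation is deleted. The total first-step error is controlled by a sum that changes by a bounded amount, and this gives strong consistency. The summed score changes, up to a vanishing error, by a function of the deleted observation alone, and this gives normality. No rate or limit distribution for the kernel estimator is needed.

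The consistency theorem is obtained under the bandwidth conditions of GF, with the conventions set out in Section 2. **The normality theorem cannot be proved with the model coefficient as its centre**, as the counterexamples of Section 3 show. We prove it with a corrected centre and determine exactly when the correction can be omitted. This part uses two regularity conditions that GF do not list, but it does not use their extra restriction on the bandwidths.

The tools are not new. Bounding the total weight of an observation is an idea of Stone (1977), developed for kernels by Devroye and Wagner (1980). Devroye and Krzyżak (1989) combined covering bounds with concentration to obtain strong consistency of kernel regression. Central limit theorems based on the effect of a single observation appear in Penrose and Yukich (2001) and Bayle et al. (2020). Limits of the column sums of a smoothing matrix are central to Lin and Han (2022).

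Section 2 defines the estimator and states the theorems. Section 3 examines the centring, and Section 4 comments on scope. The proofs are in Appendix A.

## 2. Methods

### 2.1. Conditional mid-quantiles

Let $Y$ take the values $y_1<y_2<\cdots$, of which there are $s\le\infty$. The covariate vector $X=(U,Z)\in\mathbb R^q$ has a continuous part $U\in\mathbb R^d$ and a part $Z$ with finitely many values, which may contain an intercept. It has a density $f$ with respect to the product $\nu$ of Lebesgue and counting measure. Put
$$
e_k(y)=I(y<y_k)+\tfrac12 I(y=y_k),\qquad \pi_k(x)=E\{e_k(Y)\mid X=x\}.
$$
Let $G(\cdot\mid x)$ be the continuous function that joins the points $(y_k,\pi_k(x))$ linearly and is constant outside their range. The mid-quantile $H(p\mid x)$ is its inverse at $p$, set to $y_1$ or $y_s$ when $p$ is below or above the range of $G$. For a fixed $p\in(0,1)$, the model is
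$$
H(p\mid x)=g(x^\top\beta^*), \tag{1}
$$
where $g=h^{-1}$, defined on $\mathbb R$, is the inverse of a known strictly monotone, differentiable link.

Equation (1) is the model used in the objective function and simulations of GF. They also write it as a linear model for the mid-quantile of $h(Y)$, which is a different model when $h$ is nonlinear. That version is covered by taking $h(Y)$ as the response and $g$ as the identity.

### 2.2. Estimation

Let $K_n(x,x')=K\{(u-u')/\lambda\}\,\ell_n(z,z')$. Here $\lambda=(\lambda_1,\dots,\lambda_d)$ is a nonrandom bandwidth vector, and operations with $\lambda$ are coordinatewise. Write $\Lambda=\prod_l\lambda_l$, with $K=\Lambda=1$ if $d=0$. The first step is
$$
\hat\pi_k(x)=\frac{\sum_j K_n(x,X_j)\,e_k(Y_j)}{\sum_j K_n(x,X_j)},
$$
with equal weights if the denominator vanishes. The function $\hat G(\cdot\mid x)$ is built like $G$ from the points $(y_k,\hat\pi_k(x))$, using only those $y_k$ that occur in the sample. The estimator $\hat\beta$ is any measurable minimizer over $\mathbb R^q$ of
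$$
\psi_n(\beta)=\frac1n\sum_{i=1}^n\big[p-\hat G\{g(X_i^\top\beta)\mid X_i\}\big]^2 .
$$

There are two population versions of this problem. The coefficient $\beta^*$ minimizes
$$
\psi(\beta)=E\big[p-G\{g(X^\top\beta)\mid X\}\big]^2 .
$$
We write $\beta_n^*$ for any minimizer of $E\psi_n$.

### 2.3. Theoretical results

For consistency we assume the following.

* **(A1)** The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $\Pr(Y=y_k\mid X)>0$ for all $k$.
* **(A2)** $K$ is a symmetric, bounded, compactly supported density, each $\lambda_l\to0$, and $n\Lambda\to\infty$. The factor $\ell_n$ is symmetric with values in $[0,1]$, equals one if $z=z'$, and tends to zero otherwise.
* **(A3)** Model (1) holds, and $\beta^*$ is the only minimizer of $\psi$.

The positivity in (A1) is the condition GF invoke in their proof. Uniqueness is presupposed by their definition of $\beta^*$ as the population solution. It is automatic if $\pi_1(X)<p<\sup_k\pi_k(X)$ almost surely and $X$ is not confined to a proper subspace, since $\psi(\beta)=0$ then forces $X^\top\beta=X^\top\beta^*$.

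Let $\Delta_n(x)=\sup_y|\hat G(y\mid x)-G(y\mid x)|$. Conditional probabilities are defined only almost everywhere, so a statement at a prescribed point needs continuity. Call $x=(u,z)$ *regular* if $f(x)>0$ and all the functions $f(\cdot,z')$ and $\pi_k(\cdot,z')$ are continuous at $u$.

**Theorem 1.** *Under (A1) and (A2), $\Delta_n(x)\to0$ in probability at every regular $x$, and $n^{-1}\sum_i\Delta_n(X_i)\to0$ almost surely.*

*For every $p\in(0,1)$ at which (A3) also holds, almost surely $\hat\beta$ exists for large $n$ and $\hat\beta\to\beta^*$. Hence $x^\top\hat\beta\to x^\top\beta^*$ and $g(x^\top\hat\beta)\to H(p\mid x)$. Likewise, $\beta_n^*$ exists for large $n$ and $\beta_n^*\to\beta^*$.*

For normality we add two conditions.

* **(A4)** $E\|X\|^2<\infty$ and $E(XX^\top)$ is positive definite. There are a ball $B$ centred at $\beta^*$ and a finite $m\le s$ such that, for almost every $x$, the fitted values $g(x^\top\beta)$, $\beta\in B$, lie in one interval $(y_k,y_{k+1})$ with $k=k(x)<m$.
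* **(A5)** $K$ is bounded away from zero near the origin. The derivatives $g'$ and $g''$ exist and are continuous and uniformly bounded at the arguments $x^\top\beta$ in (A4).

Condition (A4) expresses the design and differentiability assumptions of GF. The interpolant has corners at the support points, so differentiability in $\beta$ means that the fitted values avoid them. We require this only near $\beta^*$.

Condition (A5) contains our two additions. It holds for the uniform, triangular and Epanechnikov kernels and, given (A4), for the identity, log and logit links.

Write $e=(e_1,\dots,e_m)^\top$, and similarly $\pi$ and $\hat\pi$. If $g(x^\top\beta)=(1-\gamma)y_k+\gamma y_{k+1}$, let $w(x,\beta)\in\mathbb R^m$ have entries $1-\gamma$ and $\gamma$ in positions $k$ and $k+1$, and zeros elsewhere. Thus $w(x,\beta^*)^\top\pi(x)=p$. Define
$$
a(x)=\frac{\pi_{k+1}(x)-\pi_k(x)}{y_{k+1}-y_k}\,g'(x^\top\beta^*)\,x,\qquad
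\varepsilon=w(X,\beta^*)^\top e(Y)-p,
$$
$$
A=E\{a(X)a(X)^\top\},\qquad \Omega=E\{\varepsilon^2a(X)a(X)^\top\},\qquad \Sigma=A^{-1}\Omega A^{-1}.
$$
The standardizing matrix of GF is $V_n=J_n^{-1}D_nJ_n^{-1}$, where
$$
J_n=E\nabla^2\psi_n,\qquad D_n=\operatorname{var}\big(\sqrt{n\Lambda}\,\nabla\psi_n\big).
$$

**Theorem 2.** *Assume (A1)–(A5), and evaluate $V_n$ at either $\beta^*$ or $\beta_n^*$. Then $\Sigma$ is positive definite and, in distribution,*
$$
\sqrt n\,(\hat\beta-\beta_n^*)\to N(0,\Sigma),\qquad
V_n^{-1/2}\sqrt{n\Lambda}\,(\hat\beta-\beta_n^*)\to N(0,I_q). \tag{2}
$$
*Moreover,*
$$
\beta_n^*-\beta^*=-\{2A+o(1)\}^{-1}E\nabla\psi_n(\beta^*). \tag{3}
$$
*Consequently, either limit in (2) holds with centre $\beta^*$ if and only if $\sqrt n\,E\nabla\psi_n(\beta^*)\to0$.*

The second limit in (2) is the formula of GF with the population solution taken to be $\beta_n^*$. The factor $\Lambda$ cancels from it. The mean value theorem gives the corresponding result for predictions.

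**Corollary 1.** *Under (A1)–(A5), for $x$ as in (A4),*
$$
\sqrt n\,\{g(x^\top\hat\beta)-g(x^\top\beta_n^*)\}\to N\big(0,\;g'(x^\top\beta^*)^2\,x^\top\Sigma x\big)\quad\text{in distribution}.
$$

## 3. Results

### 3.1. Counterexamples with a binary response

GF assert the second limit in (2), with centre $\beta^*$, whenever $\sqrt{n\Lambda}\,(\sum_l\lambda_l)^2=O(1)$. Take an intercept and one continuous covariate, the uniform kernel on $[-1,1]$, and $\lambda=n^{-1/5}$. This bandwidth meets their condition.

Let $Y\in\{0,1\}$, $p=1/2$ and $\mu(u)=\Pr(Y=1\mid U=u)$, so that $H(p\mid x)=\mu(u)$. For fitted values in $(0,1)$,
$$
\psi_n(\beta)=\frac1{4n}\sum_i\{g(X_i^\top\beta)-\hat\mu(U_i)\}^2,
$$
where $\hat\mu(u)$ is the mean response among observations within $\lambda$ of $u$.

Let $N$ count the observations within $\lambda$ of $U_1$, including the first. Put $\kappa_n(u)=E(1-1/N\mid U_1=u)$ and $\mu_\lambda(u)=E(Y\mid |U-u|\le\lambda)$. Conditioning on $U_1$ and $N$ shows that the slope coordinate of $E\nabla\psi_n(\beta^*)$ is
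$$
\tfrac12\,E\big[U\,g'(X^\top\beta^*)\,\kappa_n(U)\,\{\mu(U)-\mu_\lambda(U)\}\big]. \tag{4}
$$

*Identity link.* Let $U$ be uniform on $(-1,1)$ and $\mu(u)=1/2+u/4$. Then $\kappa_n\to1$ uniformly, and
$$
\mu(u)-\mu_\lambda(u)=\operatorname{sign}(u)\,(|u|-1+\lambda)_+/8 .
$$
Hence (4) is asymptotic to $\lambda^2/32$.

*Logit link.* Let $U$ be standard normal and $\mu(u)=g(u)=1/(1+e^{-u})$. Now the density is positive everywhere and $\psi_n$ is smooth on all of $\mathbb R^2$. Both $g'$ and the normal density are even and decrease in $|u|$. Pairing the points $u+t$ and $u-t$ therefore shows that $u\{\mu(u)-\mu_\lambda(u)\}\ge0$. Taylor's formula gives
$$
\lambda^{-2}\{\mu(u)-\mu_\lambda(u)\}\to ug'(u)/3-g''(u)/6,
$$
which has the sign of $u$. Since $\kappa_n\to1$ pointwise, Fatou's lemma shows that (4) is eventually at least a positive multiple of $\lambda^2$.

In both examples (A1)–(A5) hold and $\sqrt n\,\lambda^2=n^{1/10}\to\infty$. By (2), (3) and the limit $V_n/\Lambda\to\Sigma$ proved in Appendix A.3,
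$$
\big\|V_n^{-1/2}\sqrt{n\Lambda}\,(\hat\beta-\beta^*)\big\|\to\infty\quad\text{in probability}.
$$

*Pointwise convergence.* The first assertion of Theorem 1 cannot be made almost sure. Let $U$ be uniform on $(-1,1)$, $\mu\equiv1/2$, $n\lambda=\log\log\log n$ and $n_r=2^{r^2}$. By the first Borel–Cantelli lemma, the window around $0$ at sample size $n_r$ eventually contains none of the first $n_{r-1}$ observations. The events that it contains some of the remaining observations, all with $Y=0$, are independent. Their probabilities are asymptotic to $(\log\log n_r)^{-1/2}$, which is not summable. Thus $\hat\mu(0)=0$ infinitely often, almost surely.

### 3.2. Size of the bias

With smoothness in the covariates, the distance between the two centres can be bounded. The two terms below are the kinds of bias familiar from other kernel-based estimators (Cattaneo and Jansson, 2018).

**Proposition 1.** *Assume (A1)–(A5), with $d\ge1$ and $Z$ constant. Suppose that $U$ ranges over a bounded box, on which $f$ is Lipschitz and bounded away from zero and $\pi_1,\dots,\pi_m$ have Lipschitz gradients. Then, with $\bar\lambda=\max_l\lambda_l$,*
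$$
\beta_n^*-\beta^*=O\{\bar\lambda^2+(n\Lambda)^{-1}\}.
$$

In this setting the bandwidth condition of GF does give $\hat\beta-\beta^*=O_P\{(n\Lambda)^{-1/2}\}$. Their normal limit holds unchanged if $d=1$ and $\lambda=n^{-\alpha}$ with $1/4<\alpha<1/2$.

## 4. Discussion

The estimator fluctuates at rate $n^{-1/2}$, with a limiting variance that depends on neither the kernel nor the bandwidths. To first order, smoothing affects only its centre. Wald intervals based on $V_n$ therefore cover $\beta_n^*$ at the nominal asymptotic rate, while coverage of $\beta^*$ requires control of the bias.

Like the differentiability assumption of GF, condition (A4) excludes fitted values that cross support points. Theorem 1 allows such crossings, but we have not proved normality in their presence. We have also not treated bandwidths selected from the data.

## Appendix A. Supplementary theoretical results

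### A.1. Auxiliary results

Besides the classical limit theorems, we use three standard results. In the first two, $T$ is a function of $n$ independent observations.

* **Efron–Stein inequality** (Efron and Stein, 1981; Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $T$ and $T^{(j)}$ are square integrable and $T^{(j)}$ does not involve observation $j$, then $E\|T-ET\|^2\le\sum_jE\|T-T^{(j)}\|^2$.
* **Bounded differences** (McDiarmid, 1989). If replacing one observation changes a real $T$ by at most $c$, then $\Pr(|T-ET|>t)\le2\exp\{-2t^2/(nc^2)\}$.
* **Uniform strong law** (Jennrich, 1969, Theorem 2). Consider a bounded function that is measurable in the observation and continuous in a parameter ranging over a compact Euclidean set. Its i.i.d. sample means converge to their expectation uniformly in the parameter, almost surely.

Rescale so that $K$ vanishes outside $[-1,1]^d$. The letter $C$ denotes constants independent of $n$. Put
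$$
K_{ij}=K_n(X_i,X_j),\qquad R_i=\sum_jK_{ij},\qquad W_{ij}=K_{ij}/R_i,\qquad c_j=\sum_iW_{ij}.
$$

**Lemma 1.** *If $K$ is bounded away from zero near the origin, then $c_j\le C$ for every sample and every $j$.*

*Proof.* Suppose that $K\ge c>0$ on $[-\eta,\eta]^d$. Only indices $i$ with $U_i-U_j\in\prod_l[-\lambda_l,\lambda_l]$ contribute to $c_j$. Cut this box into $\lceil2/\eta\rceil^d$ boxes with sides at most $\eta\lambda_l$. Group the indices by their small box and their value of $Z$. In a group of size $N$, every member has $R_i\ge cN$, so the group contributes at most $\sup K/c$. ∎

**Lemma 2.** *Let $\phi(X,Y)$ be bounded and $\bar\phi(x)=E(\phi\mid X=x)$. Then*
$$
\frac1{n\Lambda}\sum_jK_n(x,X_j)\,\phi(X_j,Y_j)\to f(x)\bar\phi(x)
$$
*in probability for $x=X_1$. The same holds at a fixed $x=(u,z)$ if all $f(\cdot,z')$ and $\bar\phi(\cdot,z')$ are continuous at $u$.*

*Proof.* For fixed $x$, the left side has mean
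$$
\sum_{z'}\ell_n(z,z')\int K(t)\,(f\bar\phi)(u-\lambda t,z')\,dt .
$$
Under the continuity condition, this tends to $(f\bar\phi)(x)$. It always converges in $L^1(\nu)$, by continuity of translation, and hence in probability when evaluated at $X_1$. The variance is at most $C/(n\Lambda)$ times the mean for $\phi=1$.

Now apply Chebyshev's inequality. For $x=X_1$, do so conditionally on $X_1$, after discarding the term $j=1$, which is $O\{(n\Lambda)^{-1}\}$. ∎

The last lemma is needed only for normality. Given the sample, draw a random neighbour $\tau$ of the first observation, choosing $\tau=j$ with probability $W_{1j}$. Let $Q_{ij}\ge0$ be any array computed from the sample in a way that respects relabelling. Then
$$
E\sum_iW_{i1}Q_{i1}=EQ_{1\tau}, \tag{5}
$$
because both sides equal $n^{-1}E\sum_{i,j}W_{ij}Q_{ij}$. Taking $Q_{ij}=Q_j$ and using Lemma 1 gives
$$
EQ_\tau\le C\,EQ_1. \tag{6}
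$$

**Lemma 3.** *Let $K$ be as in Lemma 1. In probability, $\phi(X_\tau)-\phi(X_1)\to0$ for every measurable real function $\phi$, and $c_1\to1$.*

*Proof.* For a Borel set $L$, Lemma 2 gives $\sum_jW_{1j}I(X_j\in L)\to I(X_1\in L)$ in probability. Thus $\Pr(X_1\in L,\ X_\tau\notin L)\to0$. Sum this over the sets $L=\phi^{-1}([r\eta,(r+1)\eta))$, $r\in\mathbb Z$. Dominated convergence gives $\Pr\{|\phi(X_\tau)-\phi(X_1)|>\eta\}\to0$.

By Lemma 2, $R_1/(n\Lambda)-f(X_1)\to0$ in probability. By (6), the same holds with index $\tau$. The first assertion, with $\phi=f$, now gives $R_1/R_\tau\to1$ in probability. Since $K_{ij}=K_{ji}$, we have $c_1=\sum_jW_{1j}R_1/R_j$, and $Ec_1=1$ by (5). Jensen's inequality yields
$$
E|c_1-1|=2E(1-c_1)_+\le2E(1-R_1/R_\tau)_+\to0. \qquad ∎
$$

### A.2. Proof of Theorem 1

*The first step.* Fix $k$ and $\delta>0$. Define $K^0_{ij}$ like $K_{ij}$, with the indicator $K^0$ of $[-1,1]^d$ in place of $K$. Put
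$$
M_i=\sum_jK_{ij}\{e_k(Y_j)-\pi_k(X_i)\},\qquad N_i=\sum_jK^0_{ij},\qquad
T_i=\frac{|M_i|+\delta N_i}{R_i+\delta N_i}.
$$
The term $\delta N_i$ lets us use Lemma 1 even if $K$ vanishes near the origin. Since $|M_i|\le R_i$,
$$
|\hat\pi_k(X_i)-\pi_k(X_i)|\le T_i\le1 .
$$
Lemma 2, applied to $K$ and $2^{-d}K^0$, gives $ET_1\to2^d\delta/(1+2^d\delta)$.

Deleting observation $j\ne i$ changes the numerator and denominator of $T_i$ by at most $K_{ij}+\delta K_{ij}^0$ each. The ratio stays in $[0,1]$, so it changes by at most
$$
2(K_{ij}+\delta K^0_{ij})/(R_i+\delta N_i).
$$
By Lemma 1 for the kernel $K+\delta K^0$, deleting or replacing one observation changes $\sum_iT_i$ by at most a constant depending on $\delta$. Bounded differences and the Borel–Cantelli lemma give $n^{-1}\sum_iT_i-ET_1\to0$ almost surely. Letting $\delta\downarrow0$ along a sequence, we obtain
$$
\frac1n\sum_i|\hat\pi_k(X_i)-\pi_k(X_i)|\to0\quad\text{almost surely}. \tag{7}
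$$

For any finite $r\le s$, the values $y_1,\dots,y_r$ are almost surely all observed eventually. From then on, linear interpolation up to $y_r$ and monotonicity beyond it give
$$
\Delta_n(x)\le\sum_{k\le r}|\hat\pi_k(x)-\pi_k(x)|+\{1-\pi_r(x)\}\,I(r<s).
$$
Take $r=s$ if $s$ is finite, and otherwise let $r\to\infty$ after $n\to\infty$. The pointwise assertion follows from Lemma 2. The averaged assertion follows from (7) and the strong law.

*The second step.* Define $\psi_n^0$ like $\psi_n$, with $G$ in place of $\hat G$. Then
$$
\sup_\beta|\psi_n(\beta)-\psi_n^0(\beta)|\le\frac2n\sum_i\Delta_n(X_i)\to0 \tag{8}
$$
almost surely, and also in mean by boundedness.

The quantity $|p-G(y\mid x)|$ does not decrease as $y$ moves away from $H(p\mid x)$. Since $g$ is monotone, $\psi_n^0$ and $\psi$ are nondecreasing along every ray from $\beta^*$. For $\eta>0$, the uniform strong law on a sphere and (A3) therefore give, almost surely,
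$$
\inf_{\|\beta-\beta^*\|\ge\eta}\psi_n^0(\beta)
=\min_{\|\beta-\beta^*\|=\eta}\psi_n^0(\beta)
\to\min_{\|\beta-\beta^*\|=\eta}\psi(\beta)
>\psi(\beta^*)=\lim_n\psi_n^0(\beta^*).
$$
By (8), the continuous function $\psi_n$ eventually attains its minimum, and does so only within $\eta$ of $\beta^*$. The same holds for $E\psi_n$, which is continuous and converges uniformly to $\psi$ by (8). ∎

### A.3. Proof of Theorem 2

For $\beta\in B$ and $v\in[0,1]^m$, let
$$
\rho(\beta,x,v)=\{w(x,\beta)^\top v-p\}^2,
$$
with dots denoting derivatives in $\beta$. By (A4) and (A5), $\dot\rho$ and $\partial_v\dot\rho$ are bounded by $C\|x\|$, and $\ddot\rho$ by $C\|x\|^2$. All three are continuous in $(\beta,v)$. At $(\beta^*,x,\pi(x))$,
$$
\dot\rho=0,\qquad \ddot\rho=2a(x)a(x)^\top,\qquad
\partial_v\dot\rho=\Gamma(x):=2a(x)w(x,\beta^*)^\top .
$$
The vectors
$$
\xi_j=\Gamma(X_j)\{e(Y_j)-\pi(X_j)\}=2a(X_j)\varepsilon_j
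$$
are i.i.d., with mean zero and variance $4\Omega$.

Since $h$ is differentiable, $g'\neq0$, so $a(x)$ is a nonzero scalar multiple of $x$. Given $X$, the values of $\varepsilon$ at $Y=y_k$ and $Y=y_{k+1}$ differ by $1/2$, and both have positive probability. Hence $A$, $\Omega$ and $\Sigma$ are positive definite.

Put $v_i=\hat\pi(X_i)$. By Lemma 2, $v_1\to\pi(X_1)$ in probability. If $y_1,\dots,y_m$ are all observed, then on $B$
$$
\psi_n(\beta)=\frac1n\sum_i\rho(\beta,X_i,v_i). \tag{9}
$$
Given any one $X_i$, the contrary event has probability at most $m\theta^{n-1}$ for some $\theta<1$. On that event $\hat G$ is still affine on each $(y_k,y_{k+1})$, with values in $[0,1]$, so the summands of $\psi_n$ obey the same derivative bounds. Thus the gradients of the two sides of (9) differ, uniformly on $B$, by an exponentially small amount in $L^2$, and the Hessians likewise in $L^1$. We may therefore use (9) to prove (10) and (12) below.

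*The score.* We claim that, for every nonrandom sequence $b_n\to\beta^*$,
$$
\sqrt n\,\{\nabla\psi_n(b_n)-E\nabla\psi_n(b_n)\}-\frac1{\sqrt n}\sum_j\xi_j\to0\quad\text{in }L^2. \tag{10}
$$
Let $T=\sum_i\{\dot\rho(b_n,X_i,v_i)-\xi_i\}$. Let $T^{(j)}$ be the same statistic computed without observation $j$, keeping $b_n$ and $K_n$ fixed. By the Efron–Stein inequality and exchangeability, it suffices to show that $T-T^{(1)}\to0$ in $L^2$.

For $j\ne i$, let $v_{ij}$ be $v_i$ computed without observation $j$. Then
$$
v_i-v_{ij}=W_{ij}\{e(Y_j)-v_{ij}\}.
$$
Since $\dot\rho$ is quadratic in $v$, we have exactly $\dot\rho(b_n,X_i,v_i)-\dot\rho(b_n,X_i,v_{ij})=W_{ij}\xi_{ij}$, where
$$
\xi_{ij}=\partial_v\dot\rho\Big(b_n,X_i,\frac{v_i+v_{ij}}2\Big)\{e(Y_j)-v_{ij}\},\qquad \|\xi_{ij}\|\le C\|X_i\|.
$$
Setting $\xi_{jj}=0$, we obtain
$$
T-T^{(1)}=\dot\rho(b_n,X_1,v_1)+(c_1-1)\xi_1+\sum_iW_{i1}(\xi_{i1}-\xi_1). \tag{11}
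$$
The first term tends to zero in probability by continuity, and the second by Lemma 3. Both are bounded by $C\|X_1\|$, so they tend to zero in $L^2$. By Cauchy–Schwarz, Lemma 1 and (5), the third has second moment at most
$$
C\,E\sum_iW_{i1}\|\xi_{i1}-\xi_1\|^2=C\,E\|\xi_{1\tau}-\xi_\tau\|^2 .
$$

Now $\max_jW_{1j}\le C/R_1\to0$ in probability. Hence $\Pr(\tau=1)\to0$ and $v_{1\tau}\to\pi(X_1)$ in probability. Continuity, followed by Lemma 3 for the entries of $\Gamma$ and $\pi$, gives
$$
\xi_{1\tau}=\Gamma(X_1)\{e(Y_\tau)-\pi(X_1)\}+o_P(1)=\xi_\tau+o_P(1).
$$
Finally, $\|\xi_{1\tau}-\xi_\tau\|^2\le C(\|X_1\|^2+\|X_\tau\|^2)$. This bound is uniformly integrable, by (6) with $Q_j=\|X_j\|^2I(\|X_j\|>t)$. So the third term of (11) also tends to zero in $L^2$, proving (10).

*The Hessian.* For any $\delta_n\to0$, dominated convergence gives
$$
E\sup_{\|\beta-\beta^*\|\le\delta_n}\big\|\ddot\rho(\beta,X_1,v_1)-2a(X_1)a(X_1)^\top\big\|\to0 .
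$$
By exchangeability and the law of large numbers in $L^1$,
$$
E\sup_{\|\beta-\beta^*\|\le\delta_n}\|\nabla^2\psi_n(\beta)-2A\|\to0. \tag{12}
$$

*Conclusion.* By Theorem 1, we can let $\delta_n\to0$ so slowly that this ball contains $\beta_n^*$ and, with probability tending to one, $\hat\beta$. For large $n$ it lies in the interior of $B$. Thus $\nabla\psi_n(\hat\beta)=0$ with probability tending to one. Also $E\nabla\psi_n(\beta_n^*)=0$, since the derivative bounds permit differentiation under the expectation.

Integrating the Hessian along the segment from $\beta_n^*$ to $\hat\beta$ gives
$$
0=\nabla\psi_n(\beta_n^*)+\{2A+o_P(1)\}(\hat\beta-\beta_n^*).
$$
By (10) with $b_n=\beta_n^*$,
$$
\sqrt n\,(\hat\beta-\beta_n^*)=-A^{-1}\frac1{\sqrt n}\sum_ja(X_j)\varepsilon_j+o_P(1).
$$
The classical central limit theorem gives the first limit in (2).

At either $\beta^*$ or $\beta_n^*$, (10) gives $D_n/\Lambda\to4\Omega$ and (12) gives $J_n\to2A$. Thus $V_n/\Lambda\to\Sigma$, which yields the second limit. Integrating $E\nabla^2\psi_n$ from $\beta^*$ to $\beta_n^*$ gives (3). The last assertion follows because a nonrandom shift preserves a limit distribution exactly when the shift tends to zero. ∎

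### A.4. Proof of Proposition 1

Here $X$ is bounded. Since $\dot\rho$ is quadratic in $v$, up to an exponentially small error we have
$$
E\nabla\psi_n(\beta^*)=E[\Gamma(X_1)\{v_1-\pi(X_1)\}]+O\{E\|v_1-\pi(X_1)\|^2\}. \tag{13}
$$
Uniformly in $X_1$, the conditional mean $\bar R=E(R_1\mid X_1)$ is of exact order $n\Lambda$, and $\operatorname{var}(R_1\mid X_1)=O(n\Lambda)$. As $R_1\ge K(0)>0$, Chebyshev's inequality gives $E(1/R_1)=O\{(n\Lambda)^{-1}\}$.

Let $M=\sum_jK_{1j}\{\pi(X_j)-\pi(X_1)\}$. Given all the covariates, $v_1-\pi(X_1)$ has mean $M/R_1=O(\bar\lambda)$ and total variance at most $C\sum_jW_{1j}^2\le C/R_1$. So the remainder in (13) has the required order.

For the linear term, write
$$
\frac M{R_1}=\frac M{\bar R}+\frac M{R_1}\Big(1-\frac{R_1}{\bar R}\Big).
$$
The last term has expected norm $O(\bar\lambda/\sqrt{n\Lambda})=O\{\bar\lambda^2+(n\Lambda)^{-1}\}$. If the window around $U_1$ lies inside the box, Taylor's formula and the symmetry of $K$ give $E(M\mid X_1)/\bar R=O(\bar\lambda^2)$. Otherwise this ratio is $O(\bar\lambda)$, and that case has probability $O(\bar\lambda)$. The result follows from (13) and (3). ∎

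## References

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems* **33**. arXiv:2007.12671.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* **86** 955–995.

Chen, X., Linton, O. and Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* **71** 1591–1608.

De Backer, M., El Ghouch, A. and Van Keilegom, I. (2020). Linear censored quantile regression: a novel minimum-distance approach. *Scandinavian Journal of Statistics* **47** 1275–1306.

Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference* **23** 71–82.

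Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics* **8** 231–239.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* **9** 586–596.

Geraci, M. and Farcomeni, A. (2022). Mid-quantile regression for discrete responses. *Statistical Methods in Medical Research* **31** 821–838. Statements are cited from arXiv:1907.01945, first posted in 2019.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* **40** 633–643.

Li, Q. and Racine, J. S. (2008). Nonparametric estimation of conditional CDF and quantile functions with mixed categorical and continuous data. *Journal of Business & Economic Statistics* **26** 423–434.

Lin, Z. and Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

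Ma, Y., Genton, M. G. and Parzen, E. (2011). Asymptotic properties of sample quantiles of discrete distributions. *Annals of the Institute of Statistical Mathematics* **63** 227–243.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge University Press.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4** 2111–2245. Elsevier.

Parzen, E. (2004). Quantile probability and statistical data modeling. *Statistical Science* **19** 652–662.

Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. *Annals of Applied Probability* **11** 1005–1041.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* **5** 595–620.
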